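# Lower Bounds for Small-Memory PAC Learning of Episodic Tasks with Large Acyclic State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Reveliotis and Bountourelis learn an $\varepsilon$-optimal policy for an acyclic Markov Decision Process by fixing actions backward, on the evidence of sampled returns. Their algorithm takes $\tilde O(SAL^4/(q\varepsilon^2))$ episodes, where $S$ is the total number of states, $A$ the number of actions per state, $L$ the depth, and $q$ a lower bound on the success probabilities of known routes to the states. This exceeds the unrestricted minimax rate by a factor of $L^2/q$. We show that, for large state spaces and high accuracy, a small memory forces the whole of this excess.

We consider learners that see every state and reward and carry $m$ bits between episodes. They write their policy into a table that they cannot read, but can execute on the final layers that are already complete. The above algorithm can be run in this way with logarithmic $m$. Let $G=mL/q$, and assume $A\ge2$, $q\le 1/2$, $L\ge\max\{12,4\lceil\log_A S\rceil\}$, $S\ge G^{40}$ and $\varepsilon\le G^{-20}$. Then every such learner needs $\Omega(SAL^4/(q\varepsilon^2))$ episodes. If the learner also has an unlimited readable store, which it modifies in at most $SA/\varepsilon$ episodes, the bound becomes $\Omega(SAL^3/(q\varepsilon^2))$. Storing one value per state attains this second bound up to a logarithmic factor.

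**Keywords:** Markov Decision Processes, PAC Learning, Memory–Sample Tradeoffs, Monte Carlo Rollouts, Bootstrapping, Fisher Information

## 1 Introduction

The question studied in this paper is the following. An agent repeats a task whose state space is acyclic, with at most $S$ states, at most $A$ actions per state, and depth $L$. Transition and reward distributions are unknown. For each state, the agent is given a route that reaches it with probability at least $q$. How many episodes does it need in order to find an $\varepsilon$-optimal policy, if it keeps almost nothing except the decisions that it has already made?

The question arises from the work of Reveliotis and Bountourelis [17], who introduced this setting with disassembly planning in mind. Their algorithm is *direct*, in that it estimates no model. It routes the process to a state, tries an action, and lets the previously fixed actions finish the episode. After enough trials it fixes the action with the best average return. The same backward pattern appears in policy search by dynamic programming [2]. The episode budget in [17] is $\tilde O(SAL^4/(q\varepsilon^2))$, and it is derived for an implementation that pursues one observation at a time. Such an implementation needs only a few counters. The authors propose to reduce the budget through sequential selection rules, better routing, and better data structures.

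Without restrictions on memory, a large reduction is now known. For layers of equal size and small $\varepsilon$, the minimax number of episodes is $\tilde\Theta(SAL^2/\varepsilon^2)$, and routes are not needed [10, 15]. The algorithms that attain this rate keep statistics for all the state-action pairs and update them continually. So does Q-learning, which is "model-free" in the space-based sense of [11]. These results do not say whether an algorithm as frugal as that of [17] can do better than it does.

Two other lines of work are close to ours. The first compares styles of reinforcement learning. Cheikhi and Russo [5] quantify the advantage of temporal difference estimates over Monte Carlo estimates in policy evaluation, and [6, 20] separate value-based from model-based methods. Those results concern particular estimators or representations. The second line proves memory–sample tradeoffs for learning from independent samples [8, 16, 18]. We know of no earlier result that raises the episode lower bound of [10] for tabular learners with a small memory.

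We prove such bounds for learners that have three kinds of storage:

- a *register* of $m$ bits, which may be rewritten freely;
- a readable *notebook* of $b$ bits, which may be modified in at most $SA/\varepsilon$ episodes;
- a write-once *policy table*, which cannot be read, but can be executed on its completed final layers.

Put $G=mL/q$. Assume $A\ge 2$, $q\le1/2$, $L\ge\max\{12,4\lceil\log_AS\rceil\}$, $S\ge G^{40}$ and $\varepsilon\le G^{-20}$. For success probability $2/3$, our results are as follows.

| Notebook | Episodes required | Attained, up to a factor $O(\log SA)$, by |
|---|---|---|
| $b+1\le S/G^{40}$ | $\Omega\big(SAL^4/(q\varepsilon^2)\big)$ | the algorithm of [17], with no notebook |
| any size | $\Omega\big(SAL^3/(q\varepsilon^2)\big)$ | storing one value per state |

Both algorithms use a register of logarithmic size. The first row is the main result. It shows that, in this model and range, the budget of [17] is optimal in all its parameters, up to logarithms. The learner is not assumed to average returns or to ignore intermediate states. The second row shows that stored values save exactly one factor of $L$, and that they do not remove the factor $1/q$.

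The proof uses several known ideas. Hard instances made of parallel bandit problems, or entered through a tree, appear in [9, 10]. Cutting a computation into blocks that communicate only through its memory goes back to [4]; see also [8]. We measure what a block communicates by the Fisher information of a short message, as in Barnes, Han and Özgür [3]. Hiding data under a key that is too long to store is the idea of bounded-storage cryptography [14]. To handle partial knowledge of the key, we combine presampling [7, 21] with a coupling due to Marton [12].

The new ingredients are the hard environment, which is an encrypted random walk, and Lemma 6. That lemma shows that a short message retains only an $O(1/L)$ fraction of the information in the routed transitions, even if the learner adaptively revisits the states that it has seen.

Section 2 defines the task and the learners. Section 3 gives the two upper bounds, which rest on known techniques. Section 4 proves the lower bounds, and Section 5 discusses their scope.

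## 2 A formal characterization of the task and of the learners

The environments are those of [17]. The state set is partitioned into layers $X^0,\dots,X^L$, with $X^0=\{x^0\}$. Every action yields a random reward in $[-1,1]$. An action in $X^l$, $l<L$, leads to a random state in a later layer, and an action in $X^L$ ends the episode. A general reward bound $\bar v$ is handled by replacing $\varepsilon$ with $\varepsilon/\bar v$.

A *route* to $x$ is a sequence of actions that leads from $x^0$ to $x$ with probability at least $q$. Let $\mathfrak E(S,A,L,q)$ be the class of environments with at most $S$ states, at most $A$ actions per state, and a route to every state. The learner is given the states, layers, actions and routes. For a deterministic policy $\pi$, let $V^\pi(x)$ be the expected total reward from $x$, let $V^*$ be its optimal value, and set
$$\mathrm{err}(\pi)=V^*(x^0)-V^\pi(x^0).$$

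**Definition 1:** An *$(m,b)$-learner with budget $N$* interacts with the environment for $N$ episodes. It knows the index of the current episode and has a read-only random string. Within an episode, it sees all the states and rewards and has unlimited time and space. Only the following three objects persist between episodes.

1. A *register* of $m$ bits, which may be read and rewritten at will.
2. A *notebook* of $b\le\infty$ bits, which may be read at will and modified in at most $SA/\varepsilon$ episodes.
3. A *policy table*, which cannot be read. At the end of an episode, the learner may *commit* actions to any states that have none.

At a state $x\in X^l$, the learner's *command* either names an action or *defers* to the table. Deferring is allowed only if all the states of $X^l,\dots,X^L$ are committed. The committed action is then executed, and the learner sees the reward and the next state, but not the name of the action. These rules must be respected whatever the learner observes.

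The returned policy $\hat\pi$ is the final table, with any empty entry filled by the first action. The learner is *$(\varepsilon,\delta)$-PAC* if $\Pr\{\mathrm{err}(\hat\pi)\le\varepsilon\}\ge1-\delta$ in every environment of the class. $\diamond$

The table is the usual write-only output tape of space-bounded computation, with the added ability to run what has been written. The learner may commit states in any order, follow any route at any time, and override the table by naming an action.

## 3 Episode budgets attainable with a small register

In this section $L\ge 1$, $\varepsilon\le1$, $\delta<1/2$ and $\bar L=L+1$. Throughout the paper, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

Both algorithms follow the scheme of [17]. They treat the states one at a time, from layer $L$ back to layer $0$. For each action of the current state, they collect $n_0$ observations by using the route to that state, and they retain only the best action found so far. Each reward is first rounded at random to $\pm1$, preserving its mean, so that sums can be stored exactly.

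At most $SAn_0$ observations are needed. By the Chernoff bound, $\lceil 2SAn_0/q\rceil$ episodes provide them, except with probability $e^{-SAn_0/4}$. This is at most $\delta/2$ for both choices of $n_0$ below.

**Theorem 1** *For some $m_0=O(\log(SA\bar L/(\varepsilon\delta)))$, the class $\mathfrak E(S,A,L,q)$ admits*

*(i) an $(\varepsilon,\delta)$-PAC $(m_0,0)$-learner with budget $O\big(\frac{SAL^4}{q\varepsilon^2}\ln\frac{SA}{\delta}\big)$, and*

*(ii) an $(\varepsilon,\delta)$-PAC $(m_0,Sm_0)$-learner with budget $O\big(\frac{SAL^3}{q\varepsilon^2}\ln\frac{SA}{\delta}\big)$.*

**Proof:** (i) This is the algorithm of [17]. An observation is the return obtained by playing the current action and deferring afterwards. Take $n_0=\lceil 8\bar L^4\varepsilon^{-2}\ln(4SA/\delta)\rceil$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all the sample means are accurate to within $\varepsilon/(2\bar L)$. Each committed action is then within $\varepsilon/\bar L$ of the best action against the committed continuation. Induction over the layers gives $\mathrm{err}(\hat\pi)\le\varepsilon$.

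(ii) We use the total-variance argument of [1], with lower estimates as in [19]. The notebook holds a value $\hat V(x)$ for each treated state. An observation is $Y=r+\hat V(x')$, where $r$ is the reward, $x'$ is the next state, and $\hat V=0$ after the end of the episode.

Let $\iota=\ln(10SA/\delta)$. The empirical Bernstein inequalities [13, Theorems 4 and 10] have the following consequence. From the sum and the sum of squares of $n_0\ge2$ independent copies of $Y\in[-\bar L,\bar L]$, one can compute a number $\hat Q$ such that, with probability at least $1-5e^{-\iota}$,
$$0\le EY-\hat Q\le C\Big(\sqrt{\iota\,\mathrm{Var}(Y)/n_0}+\bar L\iota/n_0\Big).\tag{1}$$
At $x\in X^l$, commit the action with the largest $\hat Q$. Let $\hat V(x)$ be the larger of this $\hat Q$ and $-(L-l+1)$, rounded down to a multiple of $1/n_0$.

As long as (1) holds, induction gives $-(L-l+1)\le\hat V(x)\le V^{\hat\pi}(x)$, so later observations also lie in $[-\bar L,\bar L]$. Hence (1) holds for all the pairs with probability at least $1-\delta/2$. Assume that it does.

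Consider an episode $x_0,x_1,\dots$ under an optimal policy. Let $d_t$ be the right side of (1) for the optimal action at $x_t$, with $C$ enlarged to absorb the rounding. Define
$$U_t=\bar L-\sum_{i<t}r_i-\hat V(x_t)\in[0,2\bar L],\qquad d=E\sum_t d_t .$$
Then $E[U_{t+1}\mid\text{past}]\ge U_t-d_t$. Summing over $t$ gives $\mathrm{err}(\hat\pi)\le V^*(x^0)-\hat V(x^0)\le d$. The same inequality gives
$$\mathrm{Var}(U_{t+1}\mid\text{past})\le E[U_{t+1}^2\mid\text{past}]-U_t^2+4\bar Ld_t .$$
Thus the variances in (1), summed along the episode, have expectation at most $4\bar L^2+4\bar Ld$. With $\alpha=\sqrt{\bar L^3\iota/n_0}$, the Cauchy–Schwarz inequality yields
$$d\le 2C\alpha\sqrt{1+d/\bar L}+C\alpha^2/\bar L .$$
If $n_0$ is a sufficiently large constant multiple of $\bar L^3\iota/\varepsilon^2$, this implies $d\le6C\alpha\le\varepsilon$. The notebook is modified at most $S$ times. $\diamond$

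## 4 Developing matching lower bounds

Let $m\ge1$ and $G=mL/q$. Throughout this section we assume
$$A\ge2,\quad q\le\tfrac12,\quad L\ge\max\{12,\,4\lceil\log_AS\rceil\},\quad S\ge G^{40},\quad\varepsilon\le G^{-20}.\tag{2}$$
Define
$$H=\lfloor L/4\rfloor,\qquad k=\lceil7\sqrt H\rceil,\qquad M=\Big\lfloor\frac{S}{4(H+1)k}\Big\rfloor,\qquad K=HMk,$$
$$\beta=3\cdot10^4\,\varepsilon H^{-3/2},\qquad T=\lceil G^3\rceil,\qquad n=(H+1)T .$$
Since $G\ge24$, these quantities satisfy
$$K\ge S/16,\qquad M\ge S/G^3,\qquad n\le G^4,\qquad\beta n^2\le10^{-12}.\tag{3}$$
Let $\varphi$ be the $k$-th part of a full turn, in radians. Then $\varphi\le H^{-1/2}$, $\sin\varphi\ge\frac12H^{-1/2}$ and $(\cos\varphi)^H\ge\frac12$.

The hard environments have three parts.

- **The core** consists of $H+1$ consecutive layers, called *stages*. Each stage has $M$ *cells*, and a cell $y$ contains the $k$ states $(y,c)$, $c\in\mathbb Z_k$. Each cell has an unknown *key* $h(y)\in\mathbb Z_k$. The *height* of $(y,c)$ is $c+h(y)$.

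  The $K$ states of stages $1,\dots,H$ are the *decision states*. Each has $A$ actions, with unknown *biases* $\theta(x,a)\in\{0,\beta\}$. Executing $a$ at a decision state $x$ of height $z$ causes a *move*. First, a cell of the next stage is drawn uniformly. Then a *sign* $\xi=\pm1$ with mean $\theta(x,a)$ is drawn. The process goes to the state of height $z+\xi$ in the drawn cell.

- **The payoff chain** has one state in each layer after the core, and it is traversed deterministically. Its first $H$ states pay reward $1$, and its last state is the terminal state. All other rewards are zero. A state of height $z$ in stage $H+1$ has a single action. With probability $\frac12+\frac14\cos(\varphi z)$ this action *wins* and leads to the head of the chain. Otherwise it leads to the terminal state.

- **The entrance** precedes the core. The state $x^0$ has a single action. With probability $\frac12$ it leads to a uniformly drawn cell of stage $1$, and to a uniformly drawn state of that cell. Otherwise it leads to the root of a known deterministic tree, whose inner nodes have between $2$ and $A$ children. The tree has one leaf for each core state and one for the head of the chain. The single action at a leaf leads to the associated state with probability $2q$, and to the terminal state otherwise.

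The tree can be given depth at most $\lceil\log_AS\rceil\le L/4$, which leaves at least $H+1$ layers for the chain. There are at most $3S/4+L+3\le S$ states. The tree supplies routes to all of them, and these routes do not depend on $(\theta,h)$. So all these environments belong to $\mathfrak E(S,A,L,q)$.

An episode that enters the core from a leaf is called *routed*. Whatever the past, an episode is routed with probability at most $q$.

We draw the environment at random. The keys are uniform, each bias equals $\beta$ with probability $1/A$, and all these variables are independent. Given an $(\varepsilon,1/3)$-PAC learner, we fix its random string so that it succeeds with probability at least $2/3$ under this distribution. The learner is henceforth deterministic.

The idea of the construction is as follows. A learner that knows the keys can read the sign of each move, and it detects a bias in about $\beta^{-2}$ trials, which is of order $H^3/\varepsilon^2$. To a learner without the keys, the states in an episode look uniformly random. A sign then shows only in the final win or loss, which carries about $H$ times less information. Any one key is cheap to learn, but there are too many to remember.

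### 4.1 Establishing the information that a successful learner needs

Call a decision state of height $z$ *steep* if $\sin(\varphi z)\le-\frac12$. Every cell of stages $1,\dots,H$ has the same number of steep states, and this number is at least $\lfloor k/3\rfloor\ge k/4$. So their total number $K'$ is a constant with $K'\ge K/4$.

A steep state is *marked* if exactly one of its actions has bias $\beta$. A policy *misses* a marked state if it selects another action there.

**Lemma 1** *A policy that misses more than $K/220$ marked states has error at least $1.3\,\varepsilon$.*

**Proof:** If all the biases were zero, a state of height $z$ in stage $j$ would have value
$$V_0=\tfrac H2+\tfrac H4(\cos\varphi)^{H+1-j}\cos(\varphi z).$$
A move from such a state $x$, with bias $\theta(x,a)$, changes $V_0$ in expectation by $\theta(x,a)w(x)$, where
$$w(x)=-\tfrac H4(\cos\varphi)^{H-j}\sin\varphi\,\sin(\varphi z).$$
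We have $|w|\le\sqrt H/4$ everywhere and $w\ge\sqrt H/32$ at steep states.

Let $J(\pi)$ be the value of $\pi$ from a uniform state of stage $1$. By telescoping,
$$J(\pi)=\tfrac H2+E_\pi\sum_{j=1}^H\theta(x_j,\pi(x_j))\,w(x_j).$$
The sum is at most $\beta H^{3/2}/4$ in absolute value. The law of the trajectory has Kullback–Leibler divergence at most $H\beta^2$ from its law under fair signs. By Pinsker's inequality, the two laws are within total variation distance $\beta\sqrt H$. Under fair signs, $x_j$ is uniform in stage $j$. Therefore
$$\Big|J(\pi)-\frac H2-\frac1{Mk}\sum_x\theta(x,\pi(x))\,w(x)\Big|\le\frac{\beta^2H^2}{2}.$$
Compare $\pi$ with a policy $\pi^\circ$ that maximizes each term of the last sum. Since $x^0$ leads directly to stage $1$ with probability $\frac12$,
$$\mathrm{err}(\pi)\ge\frac{J(\pi^\circ)-J(\pi)}2\ge\frac{\beta H^{3/2}}2\Big(\frac1{7040}-\beta\sqrt H\Big)\ge1.3\,\varepsilon.\qquad\diamond$$

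A *transcript* is any record of the interaction that determines $\hat\pi$ on the decision states. Let $\mathcal P_{\theta,h}$ be its law, and let $e_{x,a}$ denote a unit vector. Set
$$\Delta=E\sum_{(x,a):\,\theta(x,a)=0}\mathrm{KL}\big(\mathcal P_{\theta,h}\,\big\|\,\mathcal P_{\theta+\beta e_{x,a},h}\big),\tag{4}$$
where the expectation is over $(\theta,h)$.

**Lemma 2** *If $\Delta\le KA/12800$, then the probability that $\hat\pi$ misses at most $K/220$ marked states is at most $0.62$.*

**Proof:** Obtain $\theta^{x}$ from $\theta$ by setting all the biases at $x$ to zero. Put
$$\kappa_{x,a}=E\,\mathrm{KL}\big(\mathcal P_{\theta^x,h}\,\|\,\mathcal P_{\theta^x+\beta e_{x,a},h}\big).$$
The biases at $x$ all vanish with probability $(1-1/A)^A\ge\frac14$, independently of $(\theta^x,h)$. Hence $\sum_{x,a}\kappa_{x,a}\le4\Delta$.

Let $u=(1-1/A)^{A-1}\ge1/e$. The number $U$ of marked states is binomial, with mean $\mu=uK'\ge K/11$. Let $U'$ be the number of marked states that are not missed. A given action is the only biased one at its state with probability $u/A$, so
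$$EU'=\frac uA\sum_{x,a}E\Big[\mathbf 1\{x\text{ steep}\}\,\mathcal P_{\theta^x+\beta e_{x,a},h}\{\hat\pi(x)=a\}\Big].$$
Under $\mathcal P_{\theta^x,h}$, the probabilities of the events $\{\hat\pi(x)=a\}$ sum to one. The Pinsker and Cauchy–Schwarz inequalities therefore give
$$EU'\le\frac uA\Big(K'+\sum_{x,a}\sqrt{\kappa_{x,a}/2}\Big)\le\frac\mu2+uK\sqrt{\frac{2\Delta}{KA}}\le0.55\mu .$$
If $U-U'\le K/220\le0.05\mu$, then $U'\ge0.9\mu$ or $U<0.95\mu$. By the Markov and Chebyshev inequalities, this has probability at most $0.55/0.9+400/\mu\le0.62$. $\diamond$

### 4.2 Reducing the problem to a single block of episodes

The learner can defer at a node of the tree only after the whole core is committed. We may therefore treat such a deferral as naming the first action, without affecting $\hat\pi$ on the core.

Divide the episodes into $B=\lceil N/T\rceil$ *blocks* of $T$ episodes, padding the last block. The index of a block, together with the contents of the register and the notebook at its start, determines a deterministic *block procedure*. We use the following terms for such a procedure.

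- Its *run* $\omega$ is the list of states, commands and rewards in the block. The run *touches* a cell if it visits a state of that cell. It touches at most $n$ cells and makes at most $n$ moves.
- Its *message* $\Pi$ is the symbol $\bot$ if it modifies the notebook or commits an action. Otherwise $\Pi$ is the final content of the register. The entropy of $\Pi$ is at most $\ln(2^m+1)\le2m$.
- Its *report* $R$ is $\Pi$ if $\Pi\ne\bot$, and the entire run otherwise.

The successive reports determine the register, the notebook and the table. We take them as the transcript in (4).

Write $P_h$ and $E_h$ for the law of the run, and its expectation, when the keys are $h$ and all the biases are zero. This law does not depend on the table, because all the actions at a decision state then have the same effect.

The *label* of a move is the pair formed by its starting state and its command. Deferring counts as a separate command. Define
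$$Z=\sum_{\text{moves}}\xi\,e_{\text{label}},\qquad\Phi(h)=E_h\big\|E_h[Z\mid\Pi]\big\|^2.\tag{5}$$
The norm is Euclidean, and $\|Z\|\le n$. The quantity $\Phi(h)$ is the trace of the Fisher information in the message at zero bias, with one parameter per label; cf. [3].

**Observation 1:** Both $P_h(\omega)$ and the signs of the moves in $\omega$ depend on $h$ only through the keys of the cells that $\omega$ touches. $\diamond$

**Lemma 3** *Fix $\theta$, $h$, and the contents of the register, notebook and table at the start of a block. Let $\mathcal R_\theta$ be the law of its report. Then*
$$\sum_{(x,a):\,\theta(x,a)=0}\mathrm{KL}\big(\mathcal R_\theta\,\|\,\mathcal R_{\theta+\beta e_{x,a}}\big)\le\beta^2\big(8\Phi(h)+1+8n^2\Pr\nolimits_{\theta,h}\{\Pi=\bot\}\big).$$

**Proof:** The density of the run with respect to $P_h$ is
$$\Lambda_\theta=\prod_{\text{moves}}\big(1+\theta(x,a)\xi\big),$$
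where $a$ is the action actually executed. By (3), $\frac12\le\Lambda_\theta\le2$ and $|\Lambda_\theta-1|\le2\beta n$.

Let $n_{x,a}$ count the moves that execute $a$ at $x$, and let $Y_{x,a}$ be the sum of their signs. Suppose $\theta(x,a)=0$, and let $\theta'=\theta+\beta e_{x,a}$. The ratio $\Lambda_{\theta'}/\Lambda_\theta$ is the product of $1+\beta\xi$ over these moves. It differs from $1+\beta Y_{x,a}$ by at most $\beta^2n_{x,a}^2$. Thus
$$|\Lambda_{\theta'}-\Lambda_\theta-\beta Y_{x,a}|\le4\beta^2n\,n_{x,a}.$$
Bounding the Kullback–Leibler divergence by the chi-squared divergence, we get
$$\mathrm{KL}(\mathcal R_\theta\|\mathcal R_{\theta'})\le2E_h\big(E_h[\Lambda_{\theta'}-\Lambda_\theta\mid R]\big)^2\le4\beta^2E_h\big(E_h[Y_{x,a}\mid R]\big)^2+64\beta^4n^2E_hn_{x,a}^2 .$$
The last terms sum to at most $64\beta^4n^4\le\beta^2$.

On $\{\Pi\ne\bot\}$ the table stays fixed. There, $Y_{x,a}$ is the coordinate $(x,a)$ of $Z$, plus the coordinate $(x,\text{defer})$ if the table holds $a$ at $x$. On this event, therefore,
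$$\sum_{x,a}\big(E_h[Y_{x,a}\mid R]\big)^2\le2\|E_h[Z\mid\Pi]\|^2.$$
On $\{\Pi=\bot\}$ the same sum is at most $n^2$. Finally, $P_h\{\Pi=\bot\}\le2\Pr_{\theta,h}\{\Pi=\bot\}$. $\diamond$

### 4.3 Establishing the information that a block can pass on

For a random vector $Z$ and a message $\Pi$, write $\mathcal I(Z,\Pi)=E\|E[Z\mid\Pi]\|^2$. The second part of the next lemma is a martingale form of [3, Theorem 2].

**Lemma 4** *(a) Suppose that $\|Z\|,\|Z'\|\le n$, and that $(Z,\Pi)$ and $(Z',\Pi')$ can be coupled so as to agree except with probability $\eta$. Then $\mathcal I(Z,\Pi)\le\mathcal I(Z',\Pi')+4n^2\eta$.*

*(b) Let $Z'$ be the sum of $\xi e_{\text{label}}$ over some of the moves of a run with law $P_h$. Suppose that the inclusion of each move is decided before its sign is drawn, and that no label is included more than $r$ times. Then $\mathcal I(Z',\Pi)\le4rm$ for every message $\Pi$ of entropy at most $2m$.*

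**Proof:** (a) We have
$$\mathcal I(Z,\Pi)=\max_gE\big[2\langle g(\Pi),Z\rangle-\|g(\Pi)\|^2\big].$$
The maximum is attained by the conditional mean, which has norm at most $n$. Use this same $g$ for $(Z',\Pi')$, setting it to zero where it is undefined. In both cases the integrand lies in $[-3n^2,n^2]$.

(b) The inequality $\cosh t\le e^{t^2/2}$ gives, by the usual exponential supermartingale, $Ee^{\langle v,Z'\rangle}\le e^{r\|v\|^2/2}$ for all $v$. Let a value of $\Pi$ have probability $p$, and let $g$ be the conditional mean of $Z'$ given that value. Jensen's inequality gives $p\,e^{\langle v,g\rangle}\le e^{r\|v\|^2/2}$. Taking $v=g/r$ yields $\|g\|^2\le2r\ln(1/p)$. Now average over $\Pi$. $\diamond$

It is convenient to exclude accidental revisits. Given a set $\Gamma$ of cells, the *$\Gamma$-truncated run* stops as soon as the environment draws at random a cell that lies in $\Gamma$ or has already been touched. That cell is not entered, the interrupted move is not counted, and the message is set to $\bot$. Entering the core from a leaf never causes truncation, so deliberate revisits remain possible.

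**Observation 2:** Truncation occurs with probability at most $n(n+|\Gamma|)/M$. By Lemma 4(a), it lowers $\Phi(h)$ by at most $4n^3(n+|\Gamma|)/M$. Observation 1 also holds for truncated runs. $\diamond$

**Lemma 5** *For every block procedure and every $h$, $\Phi(h)\le14qT$.*

**Proof:** Truncate with $\Gamma=\emptyset$. Write $Z=Z_1+Z_2$, where $Z_1$ collects the first moves of the routed episodes. Orthogonality of martingale increments gives $E_h\|Z_1\|^2\le qT$. Every other move starts in a freshly drawn cell, so these moves have distinct labels. By Lemma 4(b), $\mathcal I(Z_2,\Pi)\le4m$. Hence $\Phi(h)\le2qT+8m+4n^4/M\le14qT$. $\diamond$

Lemma 5 applies even to a procedure that knows all the keys. The next lemma gains a factor of $H$ when most of them are unknown.

**Lemma 6** *Fix a block procedure and a set $\Gamma$ of at most $M/n^3$ cells. Fix the keys on $\Gamma$, and let the other keys be independent and uniform. Then $E\,\Phi(h)\le CqT/H$.*

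**Proof:** We work with $\Gamma$-truncated runs. By Observation 2, this costs at most $8$.

*Step 1: An observer.* We introduce an observer who sees the run and receives some further information. Each touched cell will either be *exposed*, meaning that the observer knows its key, or belong to exactly one *open cluster*. The cells of $\Gamma$ are exposed from the start. An episode that enters the core is treated in one of three ways.

1. If it is not routed, its cells are exposed as they are touched.
2. If it is routed to a cell that is not in an open cluster, that cell is exposed. The first move of the episode, if there is one, is called *principal*. It opens a new cluster $j$, and its sign $\sigma_j$ is withheld from the observer. The cells drawn in the episode form the cluster. The signs of the later moves are disclosed.
3. If it is routed to a cell of an open cluster $j$, the cells drawn in the episode join that cluster. The signs of all its moves are disclosed.

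In the last two cases the episode is *charged* to the cluster concerned. When $H$ episodes have been charged to cluster $j$, the sign $\sigma_j$ is disclosed, the cluster is *closed*, and its cells are exposed.

The following properties hold at all times.

- For every cell $y$ of an open cluster $j$, the observer knows $h(y)-\sigma_j$.
- Given the observer's knowledge, the signs of the open clusters and the keys of the untouched cells outside $\Gamma$ are mutually independent, and those keys are uniform.

We check them by induction. A move from height $z$ into a fresh cell $y$ displays the coordinate $c=z+\xi-h(y)$. Since $h(y)$ is uniform and independent of the past, $c$ is uniform and independent of all the signs. If the move belongs to cluster $j$, the observer knows $z+\xi-\sigma_j$, and hence learns $h(y)-\sigma_j$. The win or loss at stage $H+1$ has a likelihood that involves at most one withheld sign, so it preserves independence. Disclosing one of the independent variables also preserves it. Commands are functions of what the observer has already seen.

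Let $\mathcal F$ be the observer's final knowledge. Let $i(j)$ be the label of the principal move of cluster $j$, and put $\hat\sigma_j=E[\sigma_j\mid\mathcal F]$. Decompose
$$Z=Z^{\rm aux}+Z^{\rm vis}+D,\qquad Z^{\rm vis}=\sum_j\hat\sigma_je_{i(j)},\qquad D=\sum_j(\sigma_j-\hat\sigma_j)e_{i(j)},\tag{6}$$
where $Z^{\rm aux}$ collects the moves that are not principal. Each of the three terms is a function of the run and of the keys that it touches.

*Step 2: The moves that are not principal.* Such a move starts either in a freshly drawn cell or at the entry point of an episode of type 3. A given cell is freshly drawn at most once, and it is such an entry point at most $H-1$ times. Lemma 4(b) gives, for every $h$,
$$\mathcal I(Z^{\rm aux},\Pi)\le4Hm.\tag{7}$$

*Step 3: The visible part.* At each time, form the sum defining $Z^{\rm vis}$ from the clusters opened so far and the observer's current knowledge. This process is a martingale. A new term starts at zero, and each observation changes at most one term. There are two kinds of change.

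The first is caused by the win indicator $W$ of an episode charged to cluster $j$. The winning probabilities under $\sigma_j=\pm1$ lie in $[\frac14,\frac34]$ and differ by at most $\varphi/2$. Since $W$ is binary, the conditional variance of the change is
$$\frac{\mathrm{Cov}(\sigma_j,W)^2}{\mathrm{Var}(W)}\le\frac{(\varphi/4)^2}{3/16}\le\frac1{3H},$$
where the moments are conditional on the observer's current knowledge.

The second is caused by closing a cluster, and its conditional variance is at most $1$. Each closure uses up $H$ routed episodes. The expected number of routed episodes is at most $qT$, so
$$E\|Z^{\rm vis}\|^2\le\frac{4qT}{3H}.\tag{8}$$

*Step 4: Clipping the hidden part.* Given $\mathcal F$, at most $T$ coordinates of $D$ can be nonzero. Each is a sum of at most $T$ independent centered variables with range $2$. Also $\|D\|\le2T$.

Let $\lambda=T^{2/3}$, and obtain $\bar D$ by clipping each coordinate of $D$ to $[-\lambda,\lambda]$. By Hoeffding's inequality,
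$$E\|D-\bar D\|^2\le8T^3e^{-T^{1/3}/2}\le C/T^2.$$
Put $g(\Pi,h)=E_h[\bar D\mid\Pi]$. Then $\|g\|\le2T$, and
$$E\|g\|^2=E\langle g,\bar D\rangle\le E\langle g,D\rangle+C.$$
Consequently
$$E\big\|E_h[D\mid\Pi]\big\|^2\le2E\langle g,D\rangle+C.\tag{9}$$

*Step 5: Changing one hidden sign.* Closed clusters contribute nothing to $D$. Let $j$ be a cluster that is open at the end, and let $\mathcal C_j$ be its set of cells. Condition on $\mathcal F$ and on all the keys outside $\mathcal C_j$. This fixes $\Pi$ and $i(j)$. By Step 1, it leaves two possibilities $h^+,h^-$ for the keys, with probabilities $p_\pm=(1\pm\hat\sigma_j)/2$.

Write $g^\pm=g_{i(j)}(\Pi,h^\pm)$. The conditional expectation of $(\sigma_j-\hat\sigma_j)\,g_{i(j)}(\Pi,h)$ is
$$2p_+p_-(g^+-g^-).\tag{10}$$

Consider a run with keys $h^\pm$, conditioned to produce the message that we have fixed. Let $t^\pm$ be the probability that it touches $\mathcal C_j$. A run that avoids $\mathcal C_j$ has the same probability, the same message and the same $\bar D$ under $h^+$ and $h^-$. Hence
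$$g^\pm=(1-t^\pm)\gamma+t^\pm\gamma^\pm,$$
with a common number $\gamma$ and with $\gamma,\gamma^+,\gamma^-\in[-\lambda,\lambda]$. It follows that $|g^+-g^-|\le2\lambda(t^++t^-)$. So (10) is at most $4\lambda(p_+t^++p_-t^-)$.

Let $\omega'$ be a copy of the run $\omega$ that is conditionally independent of it given $(\Pi,h)$. The quantity $p_+t^++p_-t^-$ is the conditional probability that $\omega'$ touches $\mathcal C_j$. Let $Q$ count the cells that $\omega$ enters by a random draw and that $\omega'$ touches. The clusters are disjoint and consist of randomly drawn cells. Summing over $j$ therefore gives
$$E\langle g,D\rangle\le4\lambda\,EQ.\tag{11}$$

*Step 6: Two runs with the same message overlap little.* Fix $h$. If $\omega$ and $\omega'$ were independent, each of the at most $n$ random draws in $\omega$ would hit a cell touched by $\omega'$ with conditional probability at most $n/M$. Under that product law,
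$$\ln Ee^Q\le n\ln\big(1+(e-1)n/M\big)\le1.$$
The divergence of the actual joint law from the product law is the mutual information between $\omega$ and $\omega'$. It is at most the entropy of $\Pi$, hence at most $2m$. The inequality $E_PQ\le\mathrm{KL}(P\|P')+\ln E_{P'}e^Q$ now gives $EQ\le3m$.

Combining this with (6)–(9) and (11), we obtain
$$E\,\Phi(h)\le C\big(Hm+qT/H+mT^{2/3}\big).$$
Since $T\ge(mL/q)^3$, each term in the parentheses is at most $qT/H$. $\diamond$

In Lemma 6 the procedure does not depend on the keys outside $\Gamma$. An actual learner may have spent all its earlier episodes studying the keys, and it may have stored any short function of them. The next lemma covers this possibility.

**Lemma 7** *Assume $b+1\le S/G^{40}$. Let $h$ be uniform, and let $s$ be any random variable with at most $2^{m+b}$ values, possibly dependent on $h$. Associate a block procedure with each value of $s$, and let $\Phi_s$ be the corresponding function in (5). Then $E\,\Phi_s(h)\le CqT/H$.*

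**Proof:** Let $p=n^5(m+b)$. Given $(s,h)$, generate $p$ independent auxiliary runs of the procedure, with law $P_h$. Let $\Gamma$ be the set of cells that they touch, and let $\rho$ consist of these runs and the keys on $\Gamma$. By (3), $M\ge(b+1)G^{37}\ge n^9(m+b)$. Hence $|\Gamma|\le pn\le M/n^3$.

Let $v_y$ be the probability, given $(s,h)$, that one run touches $y$. Then $\sum_yv_y\le n$, and
$$E\sum_{y\notin\Gamma}v_y^2=E\sum_yv_y^2(1-v_y)^p\le n/p.\tag{12}$$

Let $\nu$ be the conditional law of the keys outside $\Gamma$, given $(s,\rho)$. Compare our experiment with one in which $s$ has the same marginal law but is independent of $h$, and $\rho$ is generated in the same way. In that experiment, Observation 1 shows that the keys outside $\Gamma$ are uniform given $(s,\rho)$. The divergence between the two experiments is the mutual information between $h$ and $s$, which is at most $m+b$. By the chain rule,
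$$E\,\mathrm{KL}(\nu\,\|\,\text{uniform})\le m+b.\tag{13}$$

We now use Marton's coupling [12] to construct new keys $h'$. Put $h'=h$ on $\Gamma$, and order the other cells. For each such cell $y$, let $\nu_y$ be the law of $h(y)$ under $\nu$, given the earlier keys. Couple $h(y)$ maximally with a uniform $h'(y)$, using fresh randomness. Given $(s,\rho)$, the keys $h'$ outside $\Gamma$ are then independent and uniform. Moreover,
$$\alpha_y:=\Pr\{h'(y)\ne h(y)\mid h,s,\rho\}=(1-\tau_y)_+,\qquad\text{where }\tau_y=\frac1{k\,\nu_y(h(y))}.$$
For $\tau>0$ we have $(1-\tau)_+^2\le2(\tau-1-\ln\tau)$. Also $E\tau_y\le1$, and $E\sum_y(-\ln\tau_y)$ is the left side of (13). Therefore
$$E\sum_{y\notin\Gamma}\alpha_y^2\le2(m+b).\tag{14}$$

By Observation 1, runs under $h$ and $h'$ can be coupled so as to agree unless they touch a cell whose keys differ. Lemma 4(a) gives
$$\Phi_s(h)\le\Phi_s(h')+4n^2\sum_yv_y\mathbf 1\{h(y)\ne h'(y)\}.$$
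Take expectations. Lemma 6, applied conditionally on $(s,\rho)$, bounds the first term by $CqT/H$. By (12), (14) and the Cauchy–Schwarz inequality, the second is at most
$$4n^2\sqrt{2(m+b)n/p}=4\sqrt2.\qquad\diamond$$

### 4.4 Establishing the lower bounds

Lemmas 1 and 2 give the amount of information that the transcript must contain. Lemma 3 distributes this amount over the blocks, and Lemmas 5 and 7 limit the contribution of each block. Together they yield the main result.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Under assumptions (2), every $(m,b)$-learner that is $(\varepsilon,1/3)$-PAC on $\mathfrak E(S,A,L,q)$ has budget*

*(i) $N\ge c\,\dfrac{SAL^4}{q\varepsilon^2}$, if $b+1\le S/G^{40}$;*

*(ii) $N\ge c\,\dfrac{SAL^3}{q\varepsilon^2}$, for every $b\le\infty$.*

**Proof:** By Lemmas 1 and 2, $\Delta>KA/12800$.

For each block, consider the expectation of $\Phi(h)$ over the environment and the earlier episodes. Let $\bar\Phi\ge1$ bound all these expectations. At most $SA/\varepsilon+S\le2SA/\varepsilon$ blocks have the message $\bot$. The chain rule and Lemma 3 give
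$$\Delta\le9\beta^2B\bar\Phi+16\beta^2n^2SA/\varepsilon .$$
Since $S\le16K$ and $\varepsilon n^2\le24^{-12}$, the last term is less than $KA/25600$. Hence
$$B\ge\frac{KA}{230400\,\beta^2\bar\Phi}.$$
The trivial choice $\bar\Phi=n^2$ shows that $B\ge2$, and therefore $N\ge BT/2$. Substituting the value of $\beta$, and using $K\ge S/16$ and $H\ge L/8$, we find
$$N\ge c\,\frac{SAL^3}{\varepsilon^2}\cdot\frac T{\bar\Phi}.$$
Lemma 5 allows $\bar\Phi=14qT$, which proves (ii). For (i), apply Lemma 7 with $s$ equal to the contents of the register and the notebook at the start of the block. It allows $\bar\Phi=CqT/H$. $\diamond$

The ranges of Theorems 1 and 2 overlap. For example, for large $L$ one may take $A=2$, $m=L$, $1/L\le q\le1/2$, $S=L^{130}$ and $\varepsilon=L^{-70}$.

The algorithm in [17] also consults the successor relation of the state graph. Giving the learner this relation does not affect Theorem 2. Modify each move so that, with probability $\zeta$, it leads to a uniform state of the next stage. All the hard environments then have the same successor relation. Lemmas 1 and 2 hold with the margins $1.3>1$ and $0.62<2/3$, so the conclusion persists for sufficiently small $\zeta>0$.

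## 5 Conclusions

For the learners of Definition 1, in the range (2), and with a register large enough for Theorem 1, we have determined the episode complexity up to a logarithmic factor in two cases. With a small notebook it is $SAL^4/(q\varepsilon^2)$, which is the budget of Reveliotis and Bountourelis up to logarithms. No sequential selection rule, routing strategy or data structure that fits in this memory can improve that budget by more than logarithmic factors. With room for one value per state, the complexity is $SAL^3/(q\varepsilon^2)$. To go below this, a learner must enlarge its register or modify its notebook far more often.

Three limitations should be kept in view.

First, part (i) of Theorem 2 uses the fact that the policy table cannot be read. A readable table could serve as a notebook, since an $\varepsilon$-optimal policy has entries to spare. For a learner that may read its table, we prove only the bound of part (ii). That proof applies unchanged, because Lemma 5 holds for every block procedure.

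Second, the bounds cover the implementation of [17] that pursues one observation at a time, for which its budget was derived. They do not cover implementations that maintain counters for a whole layer in parallel.

Third, the bounds require many states and high accuracy. We have not tried to optimize the exponents $40$ and $20$ in (2).

Several questions remain. One is the exact tradeoff for notebook sizes between $S/G^{40}$ and $S$. Another is whether a readable table alone, with no notebook, suffices for the $L^3$ rate in every environment. A third is whether the $L^4$ bound persists when $\varepsilon$ is a constant.
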